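# AVERAGE-ERROR AND INSTANCE-WISE STABILITY FOR QUOTIENT-SET EVIDENCE FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that pools several images or pages should not change its answer when some are repeated. Quotient-Set Evidence Fusion (QSEF) pursues this by dividing attention by estimated copy counts. Its main theorem bounds representation drift by $D\epsilon$, where $D$ is a value diameter, if copies have identical representations and every count has relative error at most $\epsilon$. We improve both the hypothesis and the conclusion. The same bound holds when only the attention-weighted $L^{3/2}$ mean of the errors is at most $\epsilon$, and $3/2$ is the smallest exponent that works, for every $\epsilon$. This result extends to arbitrary representations. Under the original hypothesis, $D\epsilon$ can exceed an instance's worst-case drift by an unbounded factor. We give a polynomial-time bound that is never larger and is within $\sqrt{\pi/2}/(1-\epsilon)$ of the worst case on every instance. Unless P = NP, this ratio is asymptotically optimal as $\epsilon\to0$, and optimal up to an absolute constant for all $\epsilon$.

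## 1 INTRODUCTION

Multimodal readers often receive the same fact several times, and softmax attention gives each occurrence its own weight. QSEF (Anonymous, 2027) counters this with a learned estimate of how often each unit is repeated. Theorem 1 of that paper, which we call the *source theorem*, turns a uniform relative error $\epsilon$ in these estimates into a drift bound $D\epsilon$. A two-class example shows that the coefficient cannot be lowered.

A bound can be sharp on one example and weak on others. One badly miscounted unit voids the source theorem, however little attention it receives. The constant $D$ also charges each pooling query for its own worst case, although all queries share the same count estimates.

We ask how far the hypothesis can be weakened, and how close an efficiently computable bound can come to the true worst case. We make three contributions:

- **The critical error exponent.** An $L^{3/2}$ average can replace the maximum error at no cost, and no smaller exponent can. For the $L^1$ average, the exact bound is $2D\epsilon/(1+\epsilon)$. For nonidentical representations, one only adds the drift that perfect counts would leave (Theorem 1).
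- **A bound that is tight on every instance.** A coefficient $\Gamma\le D$ that couples the queries determines the worst-case drift within the factor $\sqrt{\pi/2}/(1-\epsilon)$ (Theorem 2).
- **Matching computational limits.** No polynomial-time bound improves on the constant $\sqrt{\pi/2}$ or the order $1/(1-\epsilon)$ unless P = NP (Theorem 3).

## 2 RELATED WORK

**Stability of reweighted attention.** Cohen & Fausti (2023) prove that total variation is at most $\tanh(\Omega/4)$ when a log-likelihood ratio has oscillation $\Omega$. The source theorem and the retokenization bound of Du & Chen (2026) rest on this inequality, so both depend on extreme errors. Our scalar inequality implies it for finite distributions (Appendix A.2). Anonymous (2027) also gives finer bounds that take the complete attention vectors of two presentations as input. We study guarantees in terms of an error level.

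**Average-case weight errors.** Sensitivity analysis in causal inference has replaced uniform constraints on weights by second-moment constraints (Huang & Pimentel, 2025). It is also known that the fair coin maximizes the $k$th absolute central moment on $[0,1]$ for $1\le k\le3$, and not for $k>3$ (Egozcue et al., 2012). This suggests the conjugate exponent $3/2$ for infinitesimal errors. Theorem 1 establishes it at every error level, where normalization is nonlinear.

**Attention certificates and norm approximation.** Rezazadeh & Gholami Davoodi (2026) optimize a linear function of one softmax row exactly over a box of scores. Ataei (2026) solves a fixed-query certification problem and proves hardness when the query varies. In our problem all queries, keys and values are fixed, and many rows share uncertain masses. We use Nesterov's (1998) theorem on quadratic maximization. Its constant was shown optimal by Khot & Naor (2009) under the Unique Games Conjecture, and by Briët et al. (2017) under P ≠ NP. Those results concern linear maps and give no dependence on $\epsilon$. We obtain that dependence from two tests built from ratios, inside the reduction scheme of Khot et al. (2007).

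## 3 METHOD

### 3.1 OVERVIEW AND SETTING

Fix a question. A presentation $E$ is a finite list of occurrences partitioned into evidence classes. Occurrence $i$ lies in a class of size $\nu_i$ and has estimated multiplicity $m_i>0$. QSEF takes $m_i=\sum_jA_{ij}$, for symmetric affinities $A_{ij}\in[0,1]$ with $A_{ii}=1$.

Let $u_1,\dots,u_K\in\mathbb R^d$ be the queries, and let $k_{it},v_{it}$ be the keys and values of the slots of occurrence $i$. Put

$$S_{ri}=\sum_te^{u_r^\top k_{it}/\sqrt d},\qquad V_{ri}=S_{ri}^{-1}\sum_te^{u_r^\top k_{it}/\sqrt d}\,v_{it}.$$

The actual and ideal attention distributions are $p_{ri}\propto S_{ri}/m_i$ and $p^\star_{ri}\propto S_{ri}/\nu_i$. The fused representation $F(E)$ has rows $f_r=\sum_ip_{ri}V_{ri}$. Its ideal version $F^\star(E)$ has rows $f_r^\star=\sum_ip^\star_{ri}V_{ri}$.

The *drift* between $E$ and $E'$ is $\|F(E')-F(E)\|_{\mathrm F}$. Let $D_r$ be the diameter of the set of all $V_{ri}$ from both presentations, and let $D^2=\sum_rD_r^2$. Call the presentations *matched* if they contain the same classes and keys and values depend only on the class. In that case $F^\star(E)=F^\star(E')$.

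The source theorem states that matched presentations have drift at most $D\epsilon$ if both satisfy

$$\max_i|m_i/\nu_i-1|\le\epsilon<1.\tag{1}$$

### 3.2 ROBUSTNESS UNDER AVERAGE ERROR

For $q\ge1$, define

$$\epsilon_{q,r}(E)=\inf_{\lambda>0}\Big(\sum_ip_{ri}\,|\lambda m_i/\nu_i-1|^q\Big)^{1/q},\qquad \epsilon_{q,r}=\max\{\epsilon_{q,r}(E),\epsilon_{q,r}(E')\}.$$

A small $\lambda$ shows that $\epsilon_{q,r}<1$ always. Under (1), $\lambda=1$ gives $\epsilon_{q,r}\le\epsilon$.

**Theorem 1 (Stability at the critical exponent).**

*(a) Any two presentations satisfy*

$$\|F(E')-F(E)\|_{\mathrm F}\le\|F^\star(E')-F^\star(E)\|_{\mathrm F}+\Big(\sum_rD_r^2\,\epsilon_{3/2,r}^2\Big)^{1/2}.\tag{2}$$

*The same holds with $2\epsilon_{1,r}/(1+\epsilon_{1,r})$ in place of $\epsilon_{3/2,r}$.*

*(b) For $\epsilon\in(0,1)$, let $M_q(\epsilon)$ be the supremum of drift divided by $D$, over matched presentations with $D>0$ and $\max_r\epsilon_{q,r}\le\epsilon$. Then $M_q(\epsilon)\le\epsilon$ if and only if $q\ge3/2$. Moreover, $M_1(\epsilon)=2\epsilon/(1+\epsilon)$.*

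*Proof sketch.* Project onto the direction of the drift. Hölder's inequality bounds each presentation's displacement from its ideal output by a third moment. One displacement can exceed $D_r\epsilon/2$, so the two must be bounded together. A weighted sum of the two cubic constraints cancels their linear terms. Appendices A.1–A.3 contain the full proof. □

The first-moment bound connects drift to relation training. Let $\ell_{ij}$ be the binary cross-entropy of $A_{ij}$ against the true equivalence label $A^\star_{ij}$. Since $|A_{ij}-A^\star_{ij}|\le\ell_{ij}$,

$$\epsilon_{1,r}(E)\le\sum_i\frac{p_{ri}}{\nu_i}\sum_{j\ne i}\ell_{ij}.$$

If this weighted loss is at most $L$ for every query in two matched presentations, their drift is at most $2DL/(1+L)$.

### 3.3 A BOUND FOR EACH INSTANCE

For matched presentations, an *instance* consists of the values $V_{rc}$ and the relevances $w_{rc}=S_{rc}/\sum_{j=1}^CS_{rj}$ of the $C$ classes. The output depends only on the class masses $b_c\propto\sum_{i\in c}1/m_i$:

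$$f_r(b)=\frac{\sum_cw_{rc}b_cV_{rc}}{\sum_cw_{rc}b_c}.$$

After scaling by $1-\epsilon^2$, the masses permitted by (1) form the box $\mathcal B=[1-\epsilon,1+\epsilon]^C$. The worst-case drift of the instance is therefore

$$\Delta_\epsilon=\max_{b,b'\in\mathcal B}\|F(b')-F(b)\|_{\mathrm F}.$$

Define a positive semidefinite matrix $G$ and a coefficient $\Gamma$ by

$$G_{cj}=\sum_rw_{rc}w_{rj}\langle V_{rc}-f_r^\star,V_{rj}-f_r^\star\rangle,\qquad \frac{\Gamma^2}4=\min\Big\{\sum_c\lambda_c:\operatorname{diag}(\lambda)\succeq G\Big\}.\tag{3}$$

This semidefinite program can be solved to any fixed relative accuracy in polynomial time. It does not involve the copy counts.

**Theorem 2 (Instance-wise stability).** *Every instance has $\Gamma\le D$. For every $\epsilon\in(0,1)$,*

$$\sqrt{2/\pi}\;\Gamma\epsilon\;\le\;\Delta_\epsilon\;\le\;U_\epsilon:=\epsilon\min\Big\{D,\frac{\Gamma}{1-\epsilon}\Big\}.$$

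*In particular $U_\epsilon\le\gamma_\epsilon\Delta_\epsilon$, where $\gamma_\epsilon=\sqrt{\pi/2}/(1-\epsilon)$.*

*Proof sketch.* Each row's displacement is a linear function of the mass errors divided by a number in $[1-\epsilon,1+\epsilon]$. At opposite corners of $\mathcal B$, these denominators can only increase the distance. Appendix A.4 contains the full proof. □

### 3.4 LIMITS OF EFFICIENT BOUNDS

A *$\gamma$-certificate* is a polynomial-time algorithm that maps each rational instance to a number in $[\Delta_\epsilon,\gamma\Delta_\epsilon]$. Theorem 2 supplies one for every $\gamma>\gamma_\epsilon$.

**Theorem 3 (Optimality of the ratio).** *Fix $\epsilon\in(0,1)$ and assume P ≠ NP. The following hold even for scalar values.*

*(a) Every $\gamma$-certificate has $\gamma\ge\max\{1-\epsilon,\,1/18\}\,\gamma_\epsilon$.*

*(b) If the Unique Games Conjecture holds, every $\gamma$-certificate also has $\gamma\ge\sqrt{1-\epsilon^2}\,\gamma_\epsilon$.*

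A proof of the conjecture has been announced (OpenAI, 2026). Part (a) does not use it.

*Proof sketch.* Class masses encode labels of a unique game. A good labeling makes many numerators large while holding their denominators at $1-\epsilon$. Masses that encode no labeling cannot do both. Appendices A.5–A.8 contain the full proof. □

Theorems 2 and 3 remain true if $\Delta_\epsilon$ is restricted to pairs of presentations generated by one shared symmetric affinity table (Appendix A.9).

## 4 EXAMPLES

We report no experiments. Three calculations show the size of the gains.

### 4.1 Q1. What Does One Wrong Relation Cost?

Take $C$ equally relevant classes. Let all affinities be correct, except that classes 1 and 2 have affinity one. Compare singletons with a presentation that repeats class 1 a total of $N$ times. The relative errors of the two classes are $1/N$ and $N$, so (1) fails. Their masses are $N/(N+1)$ and $1/(N+1)$, out of a total of $C-1$. Hence $\epsilon_{1,r}\le1/(C-1)$, and Theorem 1 bounds the drift by $2D/C$ for every $N$.

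### 4.2 Q2. What Is Gained by Coupling the Queries?

Let $C$ be a power of two, $K=C-1$ and $w_{rc}=1/C$. Let $(V_{rc})$ be the nonconstant rows of the Sylvester–Hadamard matrix. Query $r$ drifts by $2\epsilon$ between the masses $b_c=1\pm\epsilon V_{rc}$. Any analysis that maximizes over each query separately therefore gives at least $D\epsilon=2\epsilon\sqrt K$.

However, $G\preceq I/C$, so $\Gamma\le2$. For $K=63$ and $\epsilon=0.1$, the source theorem gives about $1.59$. Theorem 2 gives less than $0.223$, and the true worst case is at least $0.2$.

### 4.3 Q3. How Much Room Remains?

The errors recorded in Appendix C.4 of Anonymous (2027) are below $0.119$. In that range $\gamma_\epsilon<1.43$. Under the assumptions of Theorem 3(b), no efficient method lowers this ratio by more than $0.72\%$.

## 5 CONCLUSION

Inverse-multiplicity attention keeps its sharp stability bound under an $L^{3/2}$ average error, and under no smaller exponent. Its worst-case drift can also be determined on each instance within a factor of optimal order. Like the source theorem, these results concern the representation before the decoder. The exact best ratio for each fixed $\epsilon$ remains open.

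## A PROOFS

### A.1 A Two-Sided Scalar Inequality

For $a,x\in[0,1]$, put

$$N_3(a,x)=\big(x(1-a)^3+(1-x)a^3\big)^{1/3},\qquad N_\infty(a,x)=\max\{a,1-a\}.$$

**Lemma 4.** *Let $a,a',x,x',\epsilon\in[0,1]$ and $k\in\{3,\infty\}$. Suppose*

$$x'-a'\le\epsilon N_k(a',x'),\qquad a-x\le\epsilon N_k(a,x).$$

*Then $x'-x-(a'-a)_+$ is at most $\epsilon$ if $k=3$, and at most $2\epsilon/(1+\epsilon)$ if $k=\infty$.*

*Proof.* **Step 1: reductions.** The number $N_3(a,x)$ is the $L^3$ distance from a Bernoulli$(x)$ variable to the constant $a$. Thus $N_3\le N_\infty\le1$, and both are 1-Lipschitz in $a$. If $a'<a$, raising $a'$ to $a$ preserves the hypothesis and does not change the conclusion. So assume $a\le a'$.

Put $u=x'-a'$ and $v=a-x$. We must bound $T=u+v$. Each of $u,v$ is at most $\epsilon$, so we may assume both are positive. The reflection $(a,x,a',x')\mapsto(1-a',1-x',1-a,1-x)$ preserves the hypotheses and swaps $u$ and $v$. So we may also assume $a\le1/2$.

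**Step 2: the case $k=3$.** Put $z=1-2a\ge0$ and $z'=1-2a'\le z$. With $\mu(z)=(1-z^4)/8$ and $\sigma(z)=(3z+z^3)/4$, the hypotheses read

$$u^3\le\epsilon^3[\mu(z')+u\sigma(z')],\qquad v^3\le\epsilon^3[\mu(z)-v\sigma(z)].\tag{4}$$

The second gives $v\le\epsilon/2$. If $z'\le0$, the first gives $u\le\epsilon/2$, and we are done.

Let $z'>0$. On $[0,1]$, $\mu$ decreases and $\sigma$ increases, so the second inequality in (4) also holds with $z'$ in place of $z$. Multiply that version by $u$, multiply the first inequality by $v$, and add:

$$uv(u^2+v^2)\le\epsilon^3\mu(z')(u+v).$$

With $t=|u-v|/T<1$, this becomes

$$T^3(1-t^4)\le\epsilon^3(1-z'^4).$$

If $t\le z'$, it gives $T\le\epsilon$. If $t>z'$, use $u\le\epsilon N_\infty(a',x')=\epsilon(1+z')/2$ and $v\le\epsilon/2$. These give $T(1+t)=2\max\{u,v\}\le\epsilon(1+z')$, and again $T\le\epsilon$.

**Step 3: the case $k=\infty$.** Here $v\le\min\{a,\epsilon(1-a)\}\le\epsilon/(1+\epsilon)$. If $a'\ge1/2$, then likewise $u\le\min\{1-a',\epsilon a'\}\le\epsilon/(1+\epsilon)$. Otherwise $u\le\epsilon(1-a)$, so

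$$T\le\min\{\epsilon+(1-\epsilon)a,\;2\epsilon(1-a)\}.$$

The first expression is nondecreasing in $a$ and the second is nonincreasing. Both equal $2\epsilon/(1+\epsilon)$ at $a=\epsilon/(1+\epsilon)$. □

### A.2 Proof of Theorem 1(a)

Use primes for $E'$. Fix a query with $f_r'\ne f_r$, so that $D_r>0$. Project all values onto the direction of $f_r'-f_r$, subtract the least projection, and divide by $D_r$. This gives numbers $Y_i,Y_i'\in[0,1]$.

Let $x$ and $a$ be the means of $Y$ under $p_r$ and $p_r^\star$, and define $x',a'$ likewise. Then

$$\|f_r'-f_r\|=D_r(x'-x),\qquad D_r(a'-a)_+\le\|f_r^{\star\prime}-f_r^\star\|.$$

For $\lambda>0$, put $e_i=\lambda m_i/\nu_i-1$. The vector $(p_{ri}(1+e_i))_i$ is proportional to $p_r^\star$. Hence $\mathbb E_{p_r}[(1+e)(Y-a)]=0$, that is,

$$x-a=-\mathbb E_{p_r}[e\,(Y-a)].$$

Convexity gives $|Y-a|^3\le Y(1-a)^3+(1-Y)a^3$. Apply Hölder's inequality and take the infimum over $\lambda$:

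$$|x-a|\le\epsilon_{3/2,r}N_3(a,x),\qquad |x-a|\le\epsilon_{1,r}N_\infty(a,x).$$

The same bounds hold for $E'$. Lemma 4 now gives

$$\|f_r'-f_r\|\le\|f_r^{\star\prime}-f_r^\star\|+D_r\min\Big\{\epsilon_{3/2,r},\frac{2\epsilon_{1,r}}{1+\epsilon_{1,r}}\Big\}.$$

This is trivial when $f_r'=f_r$. The triangle inequality in $\mathbb R^K$ completes the proof. □

The argument allows any positive reference distribution $p^\star$, with $1+e\propto p^\star/p$. If $\log(p'/p)$ has oscillation $\Omega$, the common reference $p^\star\propto\sqrt{pp'}$ gives $|e|,|e'|\le\tanh(\Omega/4)$ after scaling. Taking indicator values recovers the inequality of Cohen & Fausti.

### A.3 Proof of Theorem 1(b)

Part (a) and monotonicity of $L^q$ norms give the upper bounds. For the lower bounds, take one query and two classes with values $1,0$ and relevances $a,1-a$. Then $D=1$. Relative count errors $e_1,e_0>-1$ produce the output $x$ exactly when

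$$x(1-a)(1+e_1)=(1-x)\,a\,(1+e_0).\tag{5}$$

**Step 1: errors for $1<q<3/2$.** Let $k=q/(q-1)>3$ and $Q(t)=t(1-t)^k+(1-t)t^k$. Expansion gives

$$Q\big(\tfrac{1+z}2\big)=2^{-k}\big(1+\tfrac{k(k-3)}2z^2+O(z^4)\big).$$

So we can choose $a\in(0,1/2)$ with $Q$ strictly decreasing on $[a,1/2]$.

Put $H(x)=x(1-a)^k+(1-x)a^k$. Since $\epsilon<1$, the intermediate value theorem gives $u\in(0,1-a)$ and $v\in(0,a)$ with

$$u^k=\epsilon^kH(a+u),\qquad v^k=\epsilon^kH(a-v).\tag{6}$$

For each $x\in\{a-v,a+u\}$, set

$$e_1=-\frac{(x-a)(1-a)^{k-1}}{H(x)},\qquad e_0=\frac{(x-a)a^{k-1}}{H(x)}.$$

These satisfy (5). One of them is positive, so (5) forces the other to exceed $-1$. Their $L^q$ norm under $(x,1-x)$ is $|x-a|H(x)^{-1/k}=\epsilon$.

**Step 2: the drift exceeds $\epsilon$.** The drift is $T=u+v$. Put $t=v/T$. Since $H$ is affine, (6) gives $vu^k+uv^k=\epsilon^kTH(a)$, or

$$T^kQ(t)=\epsilon^kQ(a).$$

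The function $H$ increases from $a^k$ to $(1-a)^k$. Thus (6) also gives $1<u/v<(1-a)/a$, so $a<t<1/2$. Hence $Q(t)<Q(a)$ and $T>\epsilon$.

**Step 3: errors for $q=1$.** Take $a=\epsilon/(1+\epsilon)$. For $x\in(0,2a]$, the errors $e_0=0$ and $e_1=(a-x)/(x(1-a))$ satisfy (5). Their mean absolute value is $|a-x|/(1-a)\le\epsilon$. The outputs $2a$ and $x\to0$ give drift tending to $2\epsilon/(1+\epsilon)$.

**Step 4: realization by affinities.** An arbitrarily small perturbation makes both error norms less than $\epsilon$, with $e_1>0>e_0$ for the lower output and $e_0'>0>e_1'$ for the upper output.

Give class 0 the internal affinity $1+e_0$, give class 1 the internal affinity $1+e_1'$, and let the cross-class affinity be $\beta$. List the counts of classes 1 and 0 as $(1,\lceil e_1/\beta\rceil)$ in $E$ and $(\lceil e_0'/\beta\rceil,1)$ in $E'$. As $\beta\to0$, the relative errors of the row sums tend to the prescribed values. Continuity finishes the proof. □

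### A.4 Proof of Theorem 2

Put $J_rx=\sum_cw_{rc}x_c(V_{rc}-f_r^\star)$, so that $x^\top Gx=\sum_r\|J_rx\|^2$.

**Step 1: $\Gamma\le D$.** A variable with range at most $D_r$ has variance at most $D_r^2/4$. For each unit vector $\theta$, Cauchy–Schwarz therefore gives

$$\langle\theta,J_rx\rangle^2\le\frac{D_r^2}4\sum_cw_{rc}x_c^2.$$

Hence $\lambda_c=\sum_rw_{rc}D_r^2/4$ is feasible in (3). Its sum is $D^2/4$.

**Step 2: upper bound.** For $x\in[-1,1]^C$,

$$f_r(\mathbf 1+\epsilon x)-f_r^\star=\frac{\epsilon J_rx}{1+\epsilon\langle w_r,x\rangle}.\tag{7}$$

An optimal $\lambda$ is nonnegative, so $x^\top Gx\le\sum_c\lambda_cx_c^2\le\Gamma^2/4$. Every output therefore lies within $\Gamma\epsilon/(2(1-\epsilon))$ of $F^\star$. This gives $\Delta_\epsilon\le\Gamma\epsilon/(1-\epsilon)$. Theorem 1 gives $\Delta_\epsilon\le D\epsilon$.

**Step 3: lower bound.** Nesterov (1998) proves that, for $G\succeq0$,

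$$\max_{x\in\{\pm1\}^C}x^\top Gx\ge\frac2\pi\max\{\langle G,X\rangle:X\succeq0,\ X_{cc}=1\}.$$

The maximum on the right is $\Gamma^2/4$ by strong duality, since $X=I$ is strictly feasible. By (7),

$$f_r(\mathbf 1+\epsilon x)-f_r(\mathbf 1-\epsilon x)=\frac{2\epsilon J_rx}{1-\epsilon^2\langle w_r,x\rangle^2}.$$

The denominator lies in $(0,1]$. A maximizing sign vector thus gives $\Delta_\epsilon\ge2\epsilon\sqrt{x^\top Gx}\ge\sqrt{2/\pi}\,\Gamma\epsilon$. □

### A.5 From Ratio Tests to Hard Instances

A *ratio form* is a function $b\mapsto\sqrt\omega\,N(b)/L(b)$, where $\omega>0$ is rational and $N,L$ are rational linear forms. We require $N(\mathbf 1)=0$, and that $L$ has nonnegative coefficients summing to one.

**Lemma 5 (Realizing ratio forms).** *Let $\Psi$ be a vector of ratio forms. For any fixed $\zeta>0$, one can construct in polynomial time a rational instance with scalar values such that $\|F(b)-\Psi(b)\|\le\zeta\operatorname{diam}\Psi(\mathcal B)$ on $\mathcal B$.*

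*Proof.* Take a small rational $\xi>0$, and rationals $s_r$ within relative error $\xi$ of $\sqrt{\omega_r}$. Set

$$w_{rc}=(1-\xi)L_{rc}+\xi/C,\qquad V_{rc}=s_rN_{rc}/w_{rc}.$$

Then $f_r(b)=s_rN_r(b)/\langle w_r,b\rangle=(1+O_\epsilon(\xi))\Psi_r(b)$, uniformly on $\mathcal B$. Since $\Psi(\mathbf 1)=0$, we have $\|\Psi(b)\|\le\operatorname{diam}\Psi(\mathcal B)$. □

Every scalar instance arises from attention with two slots per unit. Choose $M>\max|V_{rc}|$ and slot values $\pm M$. Let query $r$ read key coordinate $r$, and store there the logits $\log(w_{rc}(1\pm V_{rc}/M)/2)$.

**Unique games.** A unique game is a weighted bipartite graph on $X\cup Y$ in which all vertices of $X$ have equal total weight. Each edge $e=(x,v)$ carries a permutation $\sigma_e$ of $[R]$. A labeling $\ell$ satisfies $e$ if $\ell(x)=\sigma_e(\ell(v))$.

Let $\mathrm{UG}(\theta)$ be the statement that, for every $\delta>0$, there is an $R$ for which it is NP-hard to distinguish these cases:

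- **Yes:** some labeling satisfies all edges at a fraction at least $\theta-\delta$ of the vertices of $X$.
- **No:** every labeling satisfies at most a fraction $\delta$ of the edge weight.

Bhangale & Khot (2022) prove $\mathrm{UG}(1/2)$. Khot & Regev (2008) prove that the Unique Games Conjecture implies $\mathrm{UG}(1)$.

**Tests.** Let $\Sigma$ be a finite probability space. For $h:\Sigma^R\to[1-\epsilon,1+\epsilon]$, with Efron–Stein decomposition $h=\sum_Sh_S$, put

$$I_j(h)=\sum_{S\ni j}(3/4)^{|S|-1}\|h_S\|_2^2.$$

Each $I_j$ is convex in $h$ and at most one. Also $\sum_jI_j\le\max_{k\in\mathbb N}k(3/4)^{k-1}\le2$.

A *test* specifies, for each $R$, a vector $\Phi(h)$ of ratio forms in the values of $h$, with $\|\Phi(h)\|\le B$ for a constant $B$ independent of $R$.

- It has *completeness* $\mathsf c$ if there are $g,g':\Sigma\to\{1-\epsilon,1+\epsilon\}$ with $\|\Phi(g(y_j))-\Phi(g'(y_j))\|\ge\mathsf c$ for all $j$.
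- It has *soundness* $\mathsf s$ if $\max_jI_j(h)\le\tau$ implies $\|\Phi(h)\|\le\mathsf s+o(1)$.

Here and below, $o(1)$ refers to $\tau\to0$, uniformly in $R$ and $h$.

**Lemma 6 (Reduction).** *Given such a test, $\mathrm{UG}(\theta)$ and P ≠ NP imply that every $\gamma$-certificate has $\gamma\ge\sqrt\theta\,\mathsf c/(2\mathsf s)$.*

*Proof.* Create a class for each $(v,y)\in Y\times\Sigma^R$, with mass $b_v(y)$. Writing $(y\circ\sigma)_i=y_{\sigma(i)}$, define

$$h_x(y)=\mathbb E_{e=(x,v)}\,b_v(y\circ\sigma_e),\qquad \Psi(b)=|X|^{-1/2}\big(\Phi(h_x)\big)_{x\in X}.$$

For fixed $R$, this is a vector of ratio forms of polynomial size.

In the Yes case, take $b_v(y)=g(y_{\ell(v)})$ and $b_v'(y)=g'(y_{\ell(v)})$. At each fully satisfied $x$, the averages are $g(y_{\ell(x)})$ and $g'(y_{\ell(x)})$. Thus $\operatorname{diam}\Psi(\mathcal B)\ge\sqrt{\theta-\delta}\,\mathsf c$.

In the No case, fix $b\in\mathcal B$. Let $\phi$ be the fraction of $x$ with $I_j(h_x)>\tau$ for some $j$, and label each such $x$ by one such $j$. Convexity gives $\mathbb E_eI_{\sigma_e^{-1}(j)}(b_v)>\tau$. So a fraction at least $\tau/2$ of the edge weight at $x$ has $I_{\sigma_e^{-1}(j)}(b_v)\ge\tau/2$.

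Each $v$ has at most $4/\tau$ coordinates with influence at least $\tau/2$. Label it by a uniformly random one, or arbitrarily if there is none. The expected satisfied fraction is at least $\phi\tau^2/8$, so $\phi\le8\delta/\tau^2$. Therefore

$$\|\Psi(b)\|^2\le(\mathsf s+o(1))^2+8\delta B^2/\tau^2.$$

Choosing $\tau$ and then $\delta$ small brings this upper bound on the diameter arbitrarily close to $2\mathsf s$. By Lemma 5, a certificate with $\gamma<\sqrt\theta\,\mathsf c/(2\mathsf s)$ would distinguish the two cases. □

### A.6 A Martingale Test for Large Errors

**Lemma 7.** *There is a test with $\mathsf c=\epsilon/(1-\epsilon^2)$ and $\mathsf s=\sqrt{8\log2}$.*

The soundness does not depend on $\epsilon$. We obtain it by following the logarithm of a positive martingale, a standard device (see, for example, Eldan & Lee, 2018).

*Proof.* **Step 1: the test.** Let $y$ be uniform on $\{\pm1\}^R$. Obtain $z$ by flipping each coordinate of $y$ independently with probability $1/4$. Put

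$$M_j=\mathbb E[h(y)\mid z_{\le j}],\qquad d_j=\mathbb E[y_jh(y)\mid z_{<j}]=\sum_{\max S=j}2^{1-|S|}\,\hat h(S)\prod_{i\in S\setminus\{j\}}z_i.$$

Then $M_0=\mathbb Eh$ and $M_j=M_{j-1}+z_jd_j/2$. For $j\in[R]$ and $z\in\{\pm1\}^R$, define

$$\Phi_{j,z}(h)=\frac{2^{-R/2}\,d_j}{\mathbb E[h\mid z_{<j},\,y_j=-1]+\mathbb E[h\mid y_j=-1]}=\frac{2^{-R/2}\,d_j}{M_{j-1}-d_j+M_0-\mathbb Ed_j}.$$

The denominator is twice an average of $h$, so this is a ratio form. Since $\sum_j\mathbb Ed_j^2\le\operatorname{Var}h\le1$, we have $\|\Phi\|\le1/(2(1-\epsilon))$.

**Step 2: completeness.** For $h=1\pm\epsilon y_i$, only the coordinates with $j=i$ are nonzero. They equal $\pm2^{-R/2}\epsilon/(2(1\mp\epsilon))$. The two vectors are at distance $\epsilon/(1-\epsilon^2)$.

**Step 3: changing the denominator.** Suppose all $I_j\le\tau$. Let $X_j=M_j+M_0$, and let $\widetilde\Phi_{j,z}=2^{-R/2}d_j/X_{j-1}$.

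Bonami's inequality states that $\|g\|_4^2\le\sum_S3^{|S|}\hat g(S)^2$ on the cube (O'Donnell, 2014, Chapter 9). It gives $\|d_j\|_4^2\le I_j$, and hence $\|d_j(d_j+\mathbb Ed_j)\|_2\le2I_j$. Both denominators are at least $2(1-\epsilon)$, so

$$\|\Phi-\widetilde\Phi\|^2\le\frac{\sum_j4I_j^2}{16(1-\epsilon)^4}\le\frac{\tau}{2(1-\epsilon)^4}.$$

**Step 4: the logarithmic potential.** The variables $X_j=X_{j-1}+z_jd_j/2$ are positive, and $z_j$ is uniform given $z_{<j}$. Thus

$$\mathbb E\Big[\log\frac{X_j}{X_{j-1}}\,\Big|\,z_{<j}\Big]=\frac12\log\Big(1-\frac{d_j^2}{4X_{j-1}^2}\Big)\le-\frac{d_j^2}{8X_{j-1}^2}.$$

Take expectations and sum over $j$. Since $X_0=2M_0$ and $X_R\ge M_0$,

$$\|\widetilde\Phi\|^2=\sum_j\mathbb E\frac{d_j^2}{X_{j-1}^2}\le8\,\mathbb E\log\frac{X_0}{X_R}\le8\log2.\qquad\square$$

### A.7 A Three-Letter Test for Small Errors

**Lemma 8.** *For every rational $\eta\in(0,1)$, there is a test with*

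$$\mathsf c=\frac{2\epsilon(1-\eta)}{1-\epsilon},\qquad \mathsf s=\frac{\epsilon\sqrt{2/\pi}}{\sqrt{1-\epsilon^2}}.$$

*Proof.* **Step 1: the test and its completeness.** Give $\Sigma=\{-1,0,1\}$ the probabilities $(1-\eta)/2,\ \eta,\ (1-\eta)/2$. Define

$$a_j=\mathbb E[y_jh],\qquad \Phi_j(h)=\frac{a_j}{\mathbb E[h\mid y_j=0]}.$$

Since $|a_j|\le\|h_{\{j\}}\|_2$, we have $\|a\|\le1$ and $\|\Phi\|\le1/(1-\epsilon)$.

For $h=1-\epsilon+2\epsilon\mathbf 1[y_i=\pm1]$, the only nonzero coordinate is $\Phi_i=\pm\epsilon(1-\eta)/(1-\epsilon)$. This gives the stated completeness.

**Step 2: a Gaussian inequality.** For a standard normal $Z$ and $t\ge0$, we claim

$$(\mathbb E|Z-t|)^2\le t^2+2/\pi.\tag{8}$$

The function $t\mapsto\mathbb E|Z-t|$ has value $\sqrt{2/\pi}$ and derivative zero at the origin. Its second derivative is at most $\sqrt{2/\pi}$. So its square is at most $\frac2\pi(1+t^2/2)^2$, which proves (8) for $t\le1$.

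For $t\ge1$, Cauchy–Schwarz and Gaussian integration by parts give

$$\operatorname{Var}|Z-t|\ge\big(\mathbb E[Z\,|Z-t|]\big)^2=\mathbb P(|Z|\le t)^2>0.68^2>1-2/\pi.$$

Subtracting this from $\mathbb E(Z-t)^2=1+t^2$ proves (8).

**Step 3: soundness.** Suppose all $I_j\le\tau$. Then $|a_j|\le\sqrt\tau$ and $|\mathbb E[h\mid y_j=0]-\mathbb Eh|\le\sqrt{\tau/\eta}$. Hence $\|\Phi\|=t+o(1)$, where $t=\|a\|/\mathbb Eh$. If $\|a\|\le\tau^{1/4}$, we are done.

Otherwise let $W=\sum_ja_jy_j/\|a\|$. It has mean zero, variance $1-\eta$, and coefficients of size at most $\tau^{1/4}$. Since $\mathbb E[h(W-t)]=0$,

$$t=\mathbb E[(h-1)(W-t)]\le\epsilon\,\mathbb E|W-t|.$$

A sum of independent centered variables $\xi_j$ with total variance one is within $O(\sum_j\mathbb E|\xi_j|^3)$ of $Z$ in 1-Wasserstein distance (Chen et al., 2011). This fact, followed by Jensen's inequality, gives

$$\mathbb E|W-t|\le\mathbb E|\sqrt{1-\eta}\,Z-t|+o(1)\le\mathbb E|Z-t|+o(1).$$

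By (8), $t-\epsilon\sqrt{t^2+2/\pi}\le o(1)$. The left side has slope at least $1-\epsilon$ in $t$ and vanishes at $t=\mathsf s$. Thus $t\le\mathsf s+o(1)$. □

### A.8 Proof of Theorem 3

**Part (a).** It is NP-hard to approximate the $\ell_2\to\ell_1$ norm of a real matrix within any fixed factor below $\sqrt{\pi/2}$ (Briët et al., 2017, Theorem 1.3). By transposition, the same holds for the $\ell_\infty\to\ell_2$ norm.

Given a rational matrix $P$, take classes $0$ and $(j,\pm)$, and set

$$\Psi_r(b)=\sum_jP_{rj}\,\frac{b_{j,+}-b_{j,-}}{b_0}.$$

The set $\Psi(\mathcal B)$ is the image under $P$ of the centered cube of radius $2\epsilon/(1-\epsilon)$. Its diameter is $4\epsilon\|P\|_{\infty\to2}/(1-\epsilon)$. Lemma 5 therefore gives

$$\gamma\ge\sqrt{\pi/2}=(1-\epsilon)\gamma_\epsilon.$$

This proves (a) for $\epsilon\le17/18$. For larger $\epsilon$, Lemmas 6 and 7 with $\theta=1/2$ give

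$$\frac{\gamma}{\gamma_\epsilon}\ge\frac{\epsilon}{1+\epsilon}\cdot\frac1{8\sqrt{(\pi/2)\log2}}>\frac{17}{35}\cdot\frac1{8.35}>\frac1{18}.$$

**Part (b).** Lemmas 6 and 8 with $\theta=1$ give $\gamma\ge(1-\eta)\sqrt{1-\epsilon^2}\,\gamma_\epsilon$. Let $\eta\to0$. □

### A.9 Realization by One Affinity Table

**Proposition 9.** *Let $b,b'$ be corners of $\mathcal B$. There are matched presentations satisfying (1) whose outputs are arbitrarily close to $F(b)$ and $F(b')$, and which share one within-class affinity $\rho\in(0,1)$ and one cross-class affinity $\beta\in(0,1)$.*

*Proof.* Let $T=\{c:b_c=1+\epsilon\}$, and define $T'$ likewise. We may assume both are nonempty, because the two constant corners give the same output.

Fix $0<\epsilon_0<\epsilon$ and put $\rho=1-\epsilon_0$. In $E$, give each class in $T$ exactly $\lceil\epsilon_0/(\beta|T|)\rceil$ occurrences, and every other class one. Define $E'$ from $T'$ in the same way. With $n$ occurrences in total,

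$$m_i=1+(\nu_i-1)\rho+(n-\nu_i)\beta.$$

As $\beta\to0$, we have $n\beta\to\epsilon_0$. So $m_i/\nu_i$ tends to $1-\epsilon_0$ on the repeated classes and to $1+\epsilon_0$ on the singletons. Condition (1) holds for small $\beta$. Letting $\epsilon_0\to\epsilon$ gives masses proportional to $b$ and $b'$. □

Every lower bound on drift in Appendices A.4–A.8 uses two corners of $\mathcal B$, and every upper bound holds on all of $\mathcal B$. Theorems 2 and 3 therefore also hold when the two presentations must share an affinity table.
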